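\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{Cumulant GAN from the Sign of One Derivative}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the main theorem on Cumulant GAN: maximizing the cumulant loss over bounded discriminators yields the Kullback-Leibler divergence (KLD), the reverse KLD or a R\'enyi divergence. We maximize one function of a real variable and use the result twice, first at each sample point and then for a constant added to the discriminator. The only limit theorem needed is monotone convergence. One argument covers every real order and every pair of probability measures, including singular pairs and infinite divergences. It assumes no variational formula and uses neither Jensen's nor H\"older's inequality. We also reprove the linear convergence of gradient descent ascent for Gaussian data and a linear discriminator, where a $2\times2$ determinant gives the exact rate.
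\end{abstract}

\section{Introduction}
A Generative Adversarial Network (GAN) \cite{gan} trains a generator against a discriminator. To know what the generator minimizes, one must compute the best value that the discriminator can reach. This value is an $f$-divergence for $f$-GAN \cite{fgan} and a transport distance for Wasserstein GAN (WGAN) \cite{wgan}. Pantazis, Paul, Fasoulakis, Stylianou and Katsoulakis \cite{cumgan} introduced \emph{Cumulant GAN}, whose loss is built from two cumulant generating functions with hyper-parameters $\beta$ and $\gamma$. Their main theorem \cite[Theorem 1]{cumgan} identifies the optimal value on the line $\beta+\gamma=1$ as KLD, reverse KLD or R\'enyi divergence.

The proof in \cite{cumgan} quotes two results that together are the theorem in different notation: the Donsker-Varadhan formula \cite{dv} and its R\'enyi extension by Birrell, Dupuis, Katsoulakis, Rey-Bellet and Wang \cite{rare,renyi}. An appendix of \cite{cumgan} derives the extension from a duality formula of Atar, Chowdhary and Dupuis \cite{acd} when the log-likelihood ratio is bounded. In general, the upper bound on the loss is the easy half, and it also follows from the direct and reverse H\"older inequalities. The work lies in reaching the divergence with \emph{bounded} functions, since the two logarithms in the loss may diverge with opposite signs. For this half, the proof in \cite[Theorem A1]{rare} reduces to positive orders, separates three cases and uses a two-parameter truncation. Another route starts from a variational expression for R\'enyi divergence in terms of KLD; see \cite{anantharam} and \cite[Lemmas 2.1 and 2.2]{egi}.

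The arguments closest to ours first optimize an objective without logarithms and then recover the logarithms by rescaling. Berta, Fawzi and Tomamichel \cite[Lemmas 1 and 3]{bft} do this in finite dimensions, where boundedness is not an issue. They treat the orders below, at and above one with three different inequalities. Birrell, Katsoulakis and Pantazis \cite{bkp} do it on general spaces. They quote the Legendre representation of $f$-divergences and assume absolute continuity and finite divergence. We take the two-stage plan from these works. We also use a parametrization found in Shannon \cite{shannon}, in which the log-likelihood ratio is the optimal discriminator for every $f$-divergence.

Our contribution is to reduce the optimization, the rescaling and the passage to bounded functions to a single fact: \emph{if $\beta+\gamma=1$, then $ae^{-\beta y}-be^{\gamma y}$ has the sign of $\log(a/b)-y$}. This holds whatever the signs of $\beta$ and $\gamma$, and also when $a$ or $b$ vanishes. Integrating from $y=0$ gives an objective whose integrand, at the clipped log-likelihood ratio, is nonnegative and increases with the clipping level. Thus no difference of divergent terms arises and no truncation error has to be estimated. The upper and lower bounds come out together, and cases appear only in substitutions into explicit formulas.

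The second theorem of \cite{cumgan} states that gradient descent ascent (GDA) converges linearly in a Gaussian model. It is proved there by proposing an energy function and checking its decay by symbolic calculation. Similar dynamics are analyzed through eigenvalues in \cite{mescheder}. We observe that the energy is the area spanned by two consecutive iterates, so each step multiplies it by a determinant.

Section \ref{sec:background} fixes the definitions and Section \ref{sec:proofs} contains the proofs. Section \ref{sec:demo} works through two examples, and Section \ref{sec:concl} closes with a question.

\section{Background}
\label{sec:background}
Let $P$ be the distribution of the real data and $Q$ that of the generated data. They are arbitrary probability measures on a common measurable space. Let $p$ and $q$ be their densities with respect to $\nu=P+Q$, chosen so that $p,q\ge0$ and $p+q=1$ everywhere. The log-likelihood ratio
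\[
h=\log(p/q)\in[-\infty,\infty]
\]
is then defined at every point. We write $[y]_n=\max\{-n,\min\{y,n\}\}$ for clipping at level $n$.

\subsection{The Cumulant Loss}
Let $\mathcal D$ denote the bounded measurable real functions. For $D\in\mathcal D$, the cumulant loss of \cite{cumgan} is
\begin{equation}
L_{\beta,\gamma}(D)=-\frac1\beta\log\mathbb E_P[e^{-\beta D}]-\frac1\gamma\log\mathbb E_Q[e^{\gamma D}].
\label{eq:loss}
\end{equation}
The first term means $\mathbb E_P[D]$ when $\beta=0$, and the second means $-\mathbb E_Q[D]$ when $\gamma=0$. We write $L(D)$ when the hyper-parameters are fixed.

\subsection{KLD and R\'enyi Divergence}
For $\alpha\in\mathbb R\setminus\{0,1\}$, define\footnote{The prefactor is printed as $1/(\alpha(1-\alpha))$ in \cite[Theorem 1]{cumgan}. This is a sign misprint: Corollary 1 and Appendix A of that paper use the prefactor given here.}
\[
D_{KL}(P\|Q)=\int p\log\frac pq\,d\nu,
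\qquad
\mathcal R_\alpha(P\|Q)=\frac1{\alpha(\alpha-1)}\log\int p^\alpha q^{1-\alpha}\,d\nu .
\]
As usual, $0\log(0/b)=0$ and $a\log(a/0)=\infty$ for $a,b>0$, while $0^s$ is $0$ for $s>0$ and $\infty$ for $s<0$. We also set $\log0=-\infty$ and $\log\infty=\infty$. The identity $\mathcal R_\alpha(P\|Q)=\mathcal R_{1-\alpha}(Q\|P)$ is immediate from the definition.

\section{Analysis of Cumulant GAN}
\label{sec:proofs}

\subsection{A Function of One Variable}
Fix real numbers $\beta,\gamma$ with $\beta+\gamma=1$. For $a,b\ge0$, not both zero, let
\begin{equation}
F_{a,b}(y)=\int_0^y\big(ae^{-\beta s}-be^{\gamma s}\big)\,ds,\qquad y\in\mathbb R .
\label{eq:F}
\end{equation}

\begin{lemma}
\label{lem:scalar}
The function $F_{a,b}$ is strictly increasing to the left of $\ell=\log(a/b)\in[-\infty,\infty]$ and strictly decreasing to the right of it. Its supremum, which is its limit as $y\to\ell$, equals
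\begin{equation}
\Delta(a,b)=
\begin{cases}
(\gamma a+\beta b-a^\gamma b^\beta)/(\beta\gamma), & \beta\gamma\ne0,\\
a\log(a/b)-a+b, & \beta=0,\\
b\log(b/a)-b+a, & \gamma=0.
\end{cases}
\label{eq:Delta}
\end{equation}
\end{lemma}

\begin{proof}
The derivative $F_{a,b}'(y)=e^{-\beta y}(a-be^y)$ has the sign of $\ell-y$. For $a,b>0$, integrating \eqref{eq:F} and substituting $ae^{-\beta\ell}=be^{\gamma\ell}=a^\gamma b^\beta$ gives \eqref{eq:Delta}. For $b=0$, the limit $a\int_0^\infty e^{-\beta s}ds$ and the expression \eqref{eq:Delta} are both $a/\beta$ if $\beta>0$ and both $\infty$ otherwise. For $a=0$, the same holds with $(b,\gamma)$ in place of $(a,\beta)$.
\end{proof}

\subsection{KLD, Reverse KLD and R\'enyi Divergence in One Argument}

\begin{theorem}[{\cite[Theorem 1]{cumgan}}]
\label{thm:main}
For any probability measures $P,Q$ and any real $\beta,\gamma$ with $\beta+\gamma=1$, the value $\sup_{D\in\mathcal D}L_{\beta,\gamma}(D)$ equals
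\begin{enumerate}
\item[a.] $D_{KL}(P\|Q)$ if $(\beta,\gamma)=(0,1)$;
\item[b.] $D_{KL}(Q\|P)$ if $(\beta,\gamma)=(1,0)$;
\item[c.] $\mathcal R_\gamma(P\|Q)=\mathcal R_\beta(Q\|P)$ otherwise.
\end{enumerate}
The value may be infinite. In particular, over any family of generators, the mini-max problem of Cumulant GAN is the minimization of this divergence.
\end{theorem}

\begin{proof}
Let $R$ be the claimed value, and put
\[
J(D)=\int F_{p(x),q(x)}\big(D(x)\big)\,d\nu(x),
\qquad
T(y)=\frac{1-e^{-\beta\gamma y}}{\beta\gamma},
\]
with $T(y)=y$ if $\beta\gamma=0$. The integrand of $J(D)$ is bounded for $D\in\mathcal D$. The map $T$, extended by limits to $[-\infty,\infty]$, is continuous and strictly increasing. We compute $\sup J$ in two ways.

\medskip\noindent
\emph{Optimizing at each point.} By Lemma \ref{lem:scalar}, $F_{p,q}(D)\le\Delta(p,q)$ for every $D$. The bounded functions $[h]_n$, $n=0,1,2,\dots$, start at $0$ and move monotonically to $h$ at each point, so the lemma also gives
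\[
0\le F_{p,q}([h]_n)\uparrow\Delta(p,q).
\]
By monotone convergence,
\begin{equation}
\sup_{D\in\mathcal D}J(D)=\int\Delta(p,q)\,d\nu=T(R).
\label{eq:pointwise}
\end{equation}
For the last equality, integrate \eqref{eq:Delta} using $\int p\,d\nu=\int q\,d\nu=1$ and, when $\beta\gamma\neq0$, the definition $\int p^\gamma q^\beta d\nu=e^{-\beta\gamma R}$.

\medskip\noindent
\emph{Optimizing an added constant.} Fix $D\in\mathcal D$, and let $A=\mathbb E_P[e^{-\beta D}]$ and $B=\mathbb E_Q[e^{\gamma D}]$. Both lie in $(0,\infty)$. For $c\in\mathbb R$,
\[
J(D+c)-J(D)=\int\!\!\int_0^c\big(pe^{-\beta(D+s)}-qe^{\gamma(D+s)}\big)\,ds\,d\nu=F_{A,B}(c).
\]
Hence Lemma \ref{lem:scalar} applies again and gives
\begin{equation}
\max_{c\in\mathbb R}J(D+c)=J(D)+\Delta(A,B)=T(L(D)).
\label{eq:shift}
\end{equation}
The last equality is a substitution into \eqref{eq:Delta}. If $\beta\gamma\ne0$, then $J(D)=(1-\gamma A-\beta B)/(\beta\gamma)$ and $A^\gamma B^\beta=e^{-\beta\gamma L(D)}$. If $\beta=0$, then $A=1$ and $J(D)=\mathbb E_P[D]+1-B$. If $\gamma=0$, then $B=1$ and $J(D)=1-A-\mathbb E_Q[D]$.

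\medskip
Since $\mathcal D$ is closed under adding constants, \eqref{eq:shift} and \eqref{eq:pointwise} yield $T(\sup L)=\sup J=T(R)$. Therefore $\sup L=R$.
\end{proof}

\begin{remark}
\label{rem:sequence}
Since $J([h]_n)\le T(L([h]_n))\le T(R)$, the sequence $[h]_n$ is maximizing for all orders at once. The maximum written in \cite{cumgan} must be read as a supremum. Indeed, if $L(D)=R$ for some $D\in\mathcal D$, then \eqref{eq:pointwise}, \eqref{eq:shift} and the strict monotonicity in Lemma \ref{lem:scalar} force $D+c=h$ $\nu$-almost everywhere for some $c$. This is already impossible for two unit-variance Gaussians with different means.
\end{remark}

\begin{remark}
For arbitrary $\beta,\gamma$ with $\delta=\beta+\gamma>0$, we have $L_{\beta,\gamma}(D)=\delta^{-1}L_{\beta/\delta,\gamma/\delta}(\delta D)$. As in \cite[Proposition 2]{cumgan}, Theorem \ref{thm:main} therefore gives the optimal value on this whole half-plane.
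\end{remark}

In practice the discriminator is often confined to a fixed range. The same two steps solve this constrained problem. The optimizer is a clipped log-likelihood ratio, a form familiar from robust testing \cite{huber}.

\begin{proposition}
Let $\beta+\gamma=1$ and $M>0$. The maximum of $L$ over measurable $D$ with $|D|\le M$ is attained at $D_c=[h-c]_M$ for some $c\in\mathbb R$.
\end{proposition}

\begin{proof}
Given $|D|\le M$, let $c=\log(A/B)$ be the maximizer in \eqref{eq:shift}. By Lemma \ref{lem:scalar}, $c+D_c$ maximizes $F_{p,q}$ over $[c-M,c+M]$ at each point. Thus
\[
T(L(D))=J(D+c)\le J(D_c+c)\le T(L(D_c)).
\]
Moreover $|c|\le(|\beta|+|\gamma|)M$, and the continuous function $c\mapsto L(D_c)$ attains a maximum on this compact interval.
\end{proof}

\subsection{Exact Convergence Rate for a Linear Discriminator}
We now drop the constraint $\beta+\gamma=1$ and write $\delta=\beta+\gamma$. Take $P=\mathcal N(\mu,I_d)$, $Q=\mathcal N(\theta,I_d)$ and $D(x)=\eta^Tx$. For $x\sim\mathcal N(m,I_d)$ we have $\log\mathbb E[e^{s\eta^Tx}]=s\eta^Tm+s^2\|\eta\|^2/2$. The loss \eqref{eq:loss} is therefore
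\[
\eta^T(\mu-\theta)-\frac\delta2\|\eta\|^2 .
\]
For $\delta\ge0$, its only Nash equilibrium is $(\theta,\eta)=(\mu,0)$: a minimum in $\theta$ exists exactly when $\eta=0$, and $\eta=0$ is a maximum exactly when $\theta=\mu$. With $u_t=\mu-\theta_t$ and learning rate $\lambda>0$, GDA reads
\begin{equation}
\eta_{t+1}=(1-\lambda\delta)\eta_t+\lambda u_t,\qquad u_{t+1}=u_t-\lambda\eta_t .
\label{eq:gda}
\end{equation}
Let $N_t=\|\eta_t\|^2+\|u_t\|^2$ be the squared distance to equilibrium, and let $E_t=N_t-\delta\eta_t^Tu_t$ be the energy used in \cite{cumgan}.

\begin{theorem}
\label{thm:gda}
Let $0\le\delta<2$ and $\rho=1-\lambda\delta+\lambda^2$. Then, for all $t\ge0$,
\begin{equation}
\frac{E_0\,\rho^t}{1+\delta/2}\le N_t\le\frac{E_0\,\rho^t}{1-\delta/2}.
\label{eq:rate}
\end{equation}
In particular, if $\lambda<\epsilon<1$ and $\lambda/\epsilon<\delta<1$, then $N_t\le2E_0\big(1-(1-\epsilon)\lambda\delta\big)^t$. For $\gamma=0$ this is \cite[Theorem 2]{cumgan}, with the same constant.
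\end{theorem}

\begin{proof}
The coordinates in \eqref{eq:gda} evolve separately, and $N_t$ and $E_t$ are sums over them, so we may take $d=1$. Then $v_t=(\eta_t,u_t)^T$ satisfies $v_{t+1}=Sv_t$, where
\[
S=\begin{pmatrix}1-\lambda\delta&\lambda\\-\lambda&1\end{pmatrix},
\qquad
\det(v_{t+1},v_t)=\eta_{t+1}u_t-u_{t+1}\eta_t=\lambda E_t .
\]
Applying $S$ to both columns multiplies this determinant by $\det S=\rho$, so $E_t=\rho^tE_0$. Now \eqref{eq:rate} follows from $|E_t-N_t|\le\delta N_t/2$. For the last claim, $\delta<1$ and $\lambda<\epsilon\delta$ give $1-\delta/2>1/2$ and $0<\rho<1-(1-\epsilon)\lambda\delta$.
\end{proof}

The determinant step is the classical Abel identity for the Casoratian of a linear recurrence \cite{elaydi}. Here it produces both the energy and its rate of decay.

\section{Demonstrations}
\label{sec:demo}

\subsection{Partially Overlapping Supports}
Let $P$ and $Q$ be uniform on $[0,1]$ and $[\theta,1+\theta]$, with $0<\theta<1$. Neither measure is absolutely continuous with respect to the other, and $h$ takes the values $\infty$, $0$ and $-\infty$. For $\beta+\gamma=1$ and $\beta\gamma\ne0$, the sequence in Remark \ref{rem:sequence} gives
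\[
L([h]_n)=-\frac1\beta\log\big(1-\theta+\theta e^{-\beta n}\big)-\frac1\gamma\log\big(1-\theta+\theta e^{-\gamma n}\big).
\]
If $\beta,\gamma>0$, this tends to $-\log(1-\theta)/(\beta\gamma)$. If either hyper-parameter is negative, it tends to $\infty$. In both cases the limit is $\mathcal R_\gamma(P\|Q)$.

\subsection{The Threshold for the Learning Rate}
In Theorem \ref{thm:gda}, $E_0>0$ unless the iteration starts at equilibrium, and $\rho-1=\lambda(\lambda-\delta)$. From any other starting point, GDA therefore converges if $\lambda<\delta$, stays bounded without converging to equilibrium if $\lambda=\delta$, and diverges if $\lambda>\delta$. The WGAN objective has $\delta=0$, and \eqref{eq:rate} becomes $N_t=(1+\lambda^2)^tN_0$. This is the known geometric divergence of GDA on bilinear games \cite{gidel}.

\section{Conclusions and Future Directions}
\label{sec:concl}
The divergence theorem for Cumulant GAN follows from the sign of one derivative and monotone convergence, with no assumption on the two distributions. The convergence theorem follows from the multiplicativity of a determinant. Identity \eqref{eq:shift} holds for each discriminator separately, so $T(\sup L)=\sup J$ on any subclass of $\mathcal D$ that is closed under adding constants. This includes the bounded $1$-Lipschitz functions. The pointwise step does not apply to that class, and it would be interesting to find an equally short description of its optimal discriminator.

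\end{document}
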